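# RARE-EVENT SIMULATION WITHOUT ENUMERATING BASES: TWO-MATROID LINEAR PROGRAMS WITH INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability $p$ that the optimal value of a linear program with $m$ independent random right-hand sides exceeds a threshold. The dual feasible region is assumed to be a matroid intersection polytope, as in the assignment problem, and may have exponentially many vertices. For normal data with arbitrary means and variances, and thresholds exceeding the median by a fixed factor, we estimate $p$ to relative error $\varepsilon$ by solving $\varepsilon^{-2}m^{O(1)}\exp(O(\sqrt{\log m\log(1/p)}))$ linear programs. For comparable variances and moderate means, the cost is polynomial whenever $p\ge m^{-O(r)}$, where $r$ is the largest size of a common independent set. The proofs rest on a distribution-free variance inequality for exponential tilting by the optimal value of truncated data. Under the gap exponential time hypothesis, the first guarantee is impossible when the dual has three families of constraints instead of two.

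## 1 INTRODUCTION

When the data of an optimization model are uncertain, its optimal value is a random variable whose upper tail measures the risk of an extreme outcome. Naive Monte Carlo solves the model about $1/p$ times to estimate a tail probability $p$. Variance reduction can remove much of this dependence on rarity. For a large model, this helps only if it does not bring in an exponential dependence on the model's size.

In this paper, we ask whether rarity and size can be handled together for linear programs (LPs) with a random right-hand side. The question comes from Ahn and Zheng (2021). They split the tail event according to the optimal basis and shift the mean separately for each basis. Their estimator is logarithmically efficient, but it starts from a list of bases, and they leave large programs open. For the assignment problem with $d$ agents, the list has at least $d!$ entries.

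Other schemes for this probability include those of Ahn and Kim (2018), Blanchet et al. (2019), and Deo and Murthy (2021). Ahn and Zheng (2025) obtain strong efficiency for polyhedral rare events. These guarantees are asymptotic in a rarity parameter, with the dimension fixed. In statistical physics, tails of optimal values are sampled by running a Markov chain on the data under an exponential tilt (Hartmann 2002). That approach needs the chain to mix quickly and the tilted value to fall near the threshold. We know of no earlier proof of these two properties for the programs considered here.

Our tools come from approximate counting. Jerrum et al. (2004) approximate the number of bipartite perfect matchings, and OpenAI (2026) and Chen and Liu (2026) extend this to common bases of two matroids. Chen and Liu also reduce several network reliability problems to weighted common bases, extending Feng et al. (2026). These results concern sums over solutions, or connectivity under binary failures. Our event is a union of exponentially many overlapping half-spaces, and a sum over them can exceed its probability by an exponential factor.

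Our main contribution is an importance sampling (IS) scheme that controls rarity and size together when the data are independent and the dual feasible region is a matroid intersection polytope. For normal data and thresholds exceeding the median by a fixed factor, it costs $\varepsilon^{-2}m^{O(1/\delta)}p^{-\delta}$ LP solves for every $\delta\in(0,1)$ at once (Theorem 4). This is logarithmic efficiency with a polynomial dependence on size. The cost is fully polynomial in the large deviations regimes of Theorem 5. For finitely supported data, it is polynomial at every level of rarity if the threshold may move by a fixed fraction (Theorem 6). Two structural facts underlie these results. For truncated data, the tilted law satisfies an Efron–Stein inequality (Theorem 1), and the Chernoff bound is sharp up to a polynomial factor and a shift of four times the truncation level (Theorem 2).

We borrow several ideas. The recursion in Lemma 2 adapts the transport argument of OpenAI (2026), and the signature property that it needs comes from Brändén and Huh (2020). Algorithm 1 is annealed importance sampling (Neal 2001). Guessing the heavy elements of a solution is standard in budgeted optimization (Berger et al. 2011).

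We write $[m]=\{1,\dots,m\}$ and $\mathbf b(I)=\sum_{i\in I}b_i$. The vector $\mathbf b\wedge\Delta$ has entries $\min(b_i,\Delta)$, and $\mathbf 1_I$ is the indicator of $I$. The standard normal distribution function is $\Phi$, and $\overline\Phi=1-\Phi$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Section 2 formulates the problem and decomposes the target probability. Section 3 presents the scheme and its guarantees, Section 4 gives lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 The Main Problem

Let $\mathbf b\in\mathbb R^m$, $m\ge2$, have independent components, and let $\mathbf A$ and $\mathbf c$ be deterministic. We consider

$$h(\mathbf b)=\min\{\mathbf c^\top\mathbf x:\mathbf A\mathbf x\ge\mathbf b,\ \mathbf x\ge\mathbf 0\}=\max_{\mathbf y\in P}\mathbf b^\top\mathbf y,\qquad P=\{\mathbf y\ge\mathbf 0:\mathbf A^\top\mathbf y\le\mathbf c\}.\tag{1}$$

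We call (1) a *two-matroid LP* if $P$ is the convex hull of $\{\mathbf 1_I:I\in\mathcal I\}$, where $\mathcal I=\mathcal I_1\cap\mathcal I_2$ and $\mathcal I_1,\mathcal I_2$ are the independent sets of two matroids on $[m]$. This is assumed everywhere except in Theorem 7(a). Then

$$h(\mathbf b)=\max_{I\in\mathcal I}\mathbf b(I).$$

In particular, $h$ is convex, nondecreasing, and nonnegative, and it depends only on the positive parts of the $b_i$. Let $r=\max_{I\in\mathcal I}|I|$, which we assume to be positive.

The target is $p(v)=\mathsf P(h(\mathbf b)\ge v)$ for $v>0$. Given $\varepsilon\in(0,1)$, an algorithm *estimates $p(v)$ at cost $K$* if, with probability at least $3/4$, it stops within $K$ solves of (1) and returns $\hat p$ with $|\hat p-p(v)|\le\varepsilon p(v)$. We assume exact real arithmetic and exact univariate sampling.

**Remark 1** The basic example has one row for each edge $uw$ of a bipartite graph:

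$$\min\Big\{\sum_u x_u:\ x_u+x_w\ge b_{uw}\text{ for all edges }uw,\ \mathbf x\ge\mathbf 0\Big\}.$$

Its value is the least total capacity that covers every pairwise demand, and it equals the largest weight of an assignment. Maximum-weight forests, branchings, and bipartite subgraphs with upper bounds on the degrees are further examples. Every two-matroid LP can be solved in polynomial time from independence oracles (Schrijver 2003).

### 2.2 A Decomposition by Partial Solutions

In place of the optimal basis, we record only a few heavy rows of an optimal dual solution. For $\Delta>0$ and $T\in\mathcal I$, define

$$H_T(\mathbf b)=\max\{(\mathbf b\wedge\Delta)(J):J\cap T=\emptyset,\ J\cup T\in\mathcal I\},\qquad h_T(\mathbf b)=\mathbf b(T)+H_T(\mathbf b).$$

The function $H_T$ is the value, on truncated data, of the two-matroid LP obtained by contracting $T$. One solve of (1) evaluates it, after the entries in $T$ are replaced by a number larger than $m\Delta$. We use two choices of $\Delta$ and of a family $\mathcal T\subseteq\mathcal I$.

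- *Bounded mode.* We have $b_i\le\Delta$ for all $i$, and $\mathcal T=\{\emptyset\}$.
- *Normal mode.* We have $b_i\sim N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$. For an integer $k\ge1$, we set $\Delta=v/k$ and $\mathcal T=\{T\in\mathcal I:|T|\le k\}$. Then $|\mathcal T|\le m^{2k}$.

In both modes, $\{h\ge v\}=\bigcup_{T\in\mathcal T}\{h_T\ge v\}$. This is immediate in the bounded mode, and $h_T\le h$ always holds. In the normal mode, suppose that $\mathbf b(I)\ge v$ for some $I\in\mathcal I$. If at least $k$ entries in $I$ exceed $\Delta$, let $T$ consist of $k$ of them. Otherwise, let $T$ consist of all of them. In either case $h_T(\mathbf b)\ge v$.

Order $\mathcal T$, and let $\Theta_T$ be the set of $\mathbf b$ for which $T$ is the first member with $h_T(\mathbf b)\ge v$. Then

$$p(v)=\sum_{T\in\mathcal T}p_T(v),\qquad p_T(v)=\mathsf P(\mathbf b\in\Theta_T).\tag{2}$$

Each term may still involve exponentially many bases. We handle them by tilting with the optimal value itself.

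## 3 EFFICIENT IMPORTANCE SAMPLING

We begin with two results that hold for arbitrary independent components. Fix $\Delta>0$ and put $H(\mathbf b)=h(\mathbf b\wedge\Delta)$. For $\theta\ge0$, let $M(\theta)=\mathsf Ee^{\theta H}$, and let $\pi_\theta$ have density $e^{\theta H}/M(\theta)$ with respect to the law of $\mathbf b$. We write $\mathsf{Var}_j$ for the conditional variance under $\pi_\theta$ given all components except $b_j$.

**Theorem 1** For every square-integrable $g$,

$$\mathsf{Var}_{\pi_\theta}(g)\le2m^2e^{2\theta\Delta}\sum_{j=1}^m\mathsf E_{\pi_\theta}\mathsf{Var}_j(g).$$

The density of $\pi_\theta$ can vary by a factor of $e^{r\theta\Delta}$, but the exponent in Theorem 1 involves only the range of a single component. Consider the Gibbs sampler that resamples a uniformly chosen component from its conditional law. Its kernel is positive semidefinite, and Theorem 1 gives it a spectral gap of at least $(2m^3e^{2\theta\Delta})^{-1}$.

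A Gibbs step takes two solves. If $H^0$ and $H^1$ are the values of $H$ at $b_j=0$ and $b_j=\Delta$, then $H=\max\{H^0,H^1-\Delta+\min(b_j,\Delta)\}$. The new $b_j$ can then be drawn by rejection from its original law, with at most $e^{\theta\Delta}$ proposals on average.

**Theorem 2** For every $v$,

$$\mathsf P(H\ge v)\le\inf_{\theta\ge0}e^{-\theta v}M(\theta)\le12m^3\,\mathsf P(H\ge v-4\Delta).$$

Thus the Chernoff bound locates the tail of $H$ at every level of rarity, with no symmetry or limiting regime.

### 3.1 Efficient IS for Estimating $p_T(v)$

We shift the means of the components in $T$ and tilt the other components by $H_T$. Define

$$M_T(\theta)=\mathsf Ee^{\theta H_T},\qquad\Psi_T(\theta)=\prod_{i\in T}e^{\theta\mu_i+\theta^2\sigma_i^2/2},\qquad C_T(\theta)=e^{-\theta v}\Psi_T(\theta)M_T(\theta).$$

Here $C_T(\theta)$ is the Chernoff bound for $\mathsf P(h_T\ge v)$. The normalizing constant $M_T(\theta)$ is unknown, so Algorithm 1 replaces it by an annealing weight $W$.

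**Algorithm 1** One Replication for $(T,\theta)$

1. Set $\nu=1+\lceil(\theta m\Delta)^2\rceil$, $R=\lceil2m^3e^{2\theta\Delta}\log(5\nu)\rceil$, and $W=1$. Draw $z_i$ from the law of $b_i$ for $i\notin T$.
2. For $l=1,\dots,\nu$, multiply $W$ by $\exp(\theta H_T(\mathbf z)/\nu)$, and then apply $R$ Gibbs steps to $(z_i)_{i\notin T}$ for the law tilted by $\exp(l\theta H_T/\nu)$.
3. Draw $z_i\sim N(\mu_i+\theta\sigma_i^2,\sigma_i^2)$ for $i\in T$.
4. Return $W$ and $Z_T(\theta)=W\,\Psi_T(\theta)\,e^{-\theta h_T(\mathbf z)}\,\mathbf 1_{\Theta_T}(\mathbf z)$.

**Theorem 3** The outputs of Algorithm 1 satisfy

$$\mathsf EW=M_T(\theta),\quad\mathsf EW^2\le e^2M_T(\theta)^2,\quad\mathsf EZ_T(\theta)=p_T(v),\quad\mathsf EZ_T(\theta)^2\le e^2C_T(\theta)^2.$$

### 3.2 The Aggregate IS Estimator

By (2), $\sum_TZ_T(\theta_T)$ is unbiased for $p(v)$ for any fixed choice of tilts. Algorithm 2 selects the tilts by a pilot run and raises its budget until it can certify the estimate. It needs no prior knowledge of $p(v)$ or of the median.

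**Algorithm 2** Aggregate Importance Sampling

For $k=1,2,\dots$, carry out the following stage.

1. Take $\Delta$ and $\mathcal T$ from Section 2.2. Set $\bar\theta=k\log m/\Delta$ and $D_k=1100m^{9k}$. Let $\mathcal G$ be the set of multiples of $1/(m\Delta)$ in $[0,\bar\theta]$.
2. For each $T\in\mathcal T$ and $\theta'\in\mathcal G$, let $\widehat M_T(\theta')$ be the average of $240\cdot2^k|\mathcal T||\mathcal G|$ independent copies of $W$.
3. For each $T$, minimize $2e\,\widehat M_T(\theta')\Psi_T(\theta)e^{-\theta v}$ over $\theta'\in\mathcal G$ and $\theta\in[\theta',\theta'+1/(m\Delta)]\cap[0,\bar\theta]$. Let $U_T$ be the minimum and $\theta_T$ the minimizing $\theta$. Set $U=\sum_TU_T$.
4. Let $\hat p$ be the average of $\lceil1000\cdot2^kD_k^2/\varepsilon^2\rceil$ independent copies of $\sum_TZ_T(\theta_T)$. If $\hat p\ge U/(2D_k)$, return $\hat p$.

Let $v_0$ be the smallest median of $h(\mathbf b)$. The following is our main result.

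**Theorem 4** Let the $b_i$ be independent and normal, with arbitrary means and positive variances. Let $v>v_0$ and $\eta=1-v_0/v$. In the normal mode, Algorithm 2 estimates $p(v)$ at cost

$$\varepsilon^{-2}m^{O(1)}\exp\Big(O\Big(\sqrt{\eta^{-1}\log m\,\log(1/p(v))}\Big)\Big).$$

For every $\delta\in(0,1)$, this is at most $\varepsilon^{-2}m^{O(1/(\delta\eta))}p(v)^{-\delta}$. The constants do not depend on the matroids, the means, or the variances. When no single row carries much of the loss, the cost becomes polynomial even for exponentially small probabilities.

**Theorem 5**

(a) Let the $b_i$ be independent with arbitrary laws on $(-\infty,\Delta]$. For every $v'>v$ with $p(v')>0$, Algorithm 2 in the bounded mode estimates $p(v)$ at cost

$$\varepsilon^{-2}m^{O(1)}\big(2/p(v')\big)^{O(\Delta/(v'-v))}.$$

(b) Let the $b_i$ be independent and normal, with $\sigma/\kappa\le\sigma_i\le\sigma$ and $|\mu_i|\le\kappa\sigma\sqrt{\log m}$ for some $\sigma>0$ and $\kappa\ge1$. For every $v>0$, Algorithm 2 applied to an explicit truncation of $\mathbf b$ estimates $p(v)$ at cost

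$$(m/\varepsilon)^{O(1)}\,p(v)^{-O(1/r)},$$

where the constants depend only on $\kappa$.

For example, take the $d\times d$ assignment problem with standard normal weights and any threshold $v=O(d\sqrt{\log d})$. Then $r=d$ and $p(v)\ge\overline\Phi(v/\sqrt d)\ge d^{-O(d)}$, so the cost is polynomial in $d$ and $1/\varepsilon$.

The construction behind Theorem 1 also lets us use the counting algorithm of Chen and Liu (2026) in place of the Gibbs sampler. This removes every restriction on rarity, at the price of a small tolerance in the threshold.

**Theorem 6** Let the $b_i$ be independent with finite supports, given as a list of $N$ atoms in total, each of probability at least $q$. Let the matroids be given by independence oracles, and let $\delta\in(0,1)$. There is a randomized algorithm that uses $N^{O(1/\delta)}(\varepsilon^{-1}\log(2/q))^{O(1)}$ operations and oracle calls and, with probability at least $3/4$, returns $\hat p$ such that

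$$p(v)\le\hat p\le p(v)+\varepsilon\,p((1-\delta)v).$$

This is the test needed for value-at-risk at a level $\alpha$, however small. If $\hat p\le\alpha$, then $p(v)\le\alpha$. Otherwise $p((1-\delta)v)>\alpha/(1+\varepsilon)$.

## 4 LIMITS OF EFFICIENT SIMULATION

We now show that Theorem 4 needs a structural assumption and that its cost cannot be made polynomial in $m$ and $\log(1/p)$.

The first statement uses the randomized gap exponential time hypothesis, Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017). We use its bounded-occurrence form, obtained by the reduction of Papadimitriou and Yannakakis (1991). It asserts that there are $c_0,\gamma>0$ and $d$ with the following property. For 3-CNF formulas with $n$ clauses and at most $d$ occurrences of each variable, no randomized algorithm running in time $O(2^{c_0n})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma n$ clauses.

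**Theorem 7** Let $\varepsilon=1/2$, and consider only thresholds $v\ge2v_0$.

(a) Under Gap-ETH, there is $\delta>0$ such that no algorithm estimates $p(v)$ for general LPs (1) in time $m^{O(1)}p(v)^{-\delta}$. This holds even if $\mathbf b$ is standard normal, $\mathbf c=\mathbf 1$, and $\mathbf A$ is a 0–1 matrix whose columns fall into three families, each with pairwise disjoint supports.

(b) For all large even $m$, there is a family of two-matroid LPs with independent normal data and $\log(1/p(v))=O(m^5)$ on which every algorithm that accesses the LP only through a solver has worst-case cost at least $2^m/m^{O(1)}$.

With two families instead of three, and no zero row, the programs in part (a) are two-matroid LPs, to which Theorem 4 applies.

## 5 CONCLUDING REMARKS

Our results require independent data and a two-matroid dual. They do not cover the general covariance matrices or the pro rata network example of Ahn and Zheng (2021). The polynomial exponents are large, and we have not tested the algorithms numerically. Finally, Theorems 4 and 7(b) place the logarithm of the best possible cost between the powers $1/5$ and $1/2$ of $\log(1/p)$, up to logarithmic factors in $m$. The correct power remains open.

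## A PROOFS OF THEORETICAL RESULTS

We use the following published facts about functions with values in $\mathbb R\cup\{-\infty\}$ and about polynomials.

**(F1)** (Murota 2003, Chapters 6 and 9.) The function equal to $0$ on the independent sets of a matroid and to $-\infty$ elsewhere is M$^\natural$-concave. M$^\natural$-concavity is preserved by the substitution $\mathbf y\mapsto\mathbf 1-\mathbf y$, by splitting a coordinate into a sum of nonnegative integer coordinates, by adding a linear function, by supremal convolution, and by restriction to a box. Restriction to a fixed coordinate sum gives an M-concave function.

**(F2)** (Brändén and Huh 2020, Theorems 2.10, 2.30, and 3.14.) If a set function $\omega$ is M-concave and $\theta\ge0$, then $\sum_Se^{\theta\omega(S)}\prod_{s\in S}z_s$ is Lorentzian, where terms with $\omega(S)=-\infty$ are zero. Lorentzian polynomials are closed under partial differentiation and under linear substitutions with nonnegative coefficients. They are log-concave on the positive orthant, and a Lorentzian quadratic form has at most one positive eigenvalue.

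We first represent the optimal value, as a function of the *data*, by an M-concave function. Suppose that each $b_i$ is determined by a random label in a finite set $\Omega_i$. Label $s$ has probability $q_s>0$ and value $x_s\in[0,\Delta]$, the positive part of the corresponding $\min(b_i,\Delta)$. Let $\Omega$ be the disjoint union of the $\Omega_i$. A *transversal* is a set with exactly one label from each row.

Let $S\subseteq\Omega$ have $m$ elements and at most two labels in each row. Let $D$ be the set of rows with two labels and $O$ the set of rows with none. For the other rows, write $x_i(S)$ for the value of the single label. Define

$$\omega(S)=\sum_{i\in D}\max_{s\in S\cap\Omega_i}x_s+\max\Big\{\sum_{i\in J}x_i(S):J\cap(D\cup O)=\emptyset,\ J\cup D\in\mathcal I_1,\ J\cup O\in\mathcal I_2\Big\}.\tag{3}$$

Put $\omega(S)=-\infty$ if no such $J$ exists, and also for all other $S$. Let $f=e^{\theta\omega}$, with $f=0$ where $\omega=-\infty$. On transversals, $\omega=H$.

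**Lemma 1** The polynomials $\sum_Sf(S)\prod_{s\in S}z_s$ and $\sum_Sf(S)\prod_{s\notin S}z_s$ are Lorentzian.

*Proof.* Let $\mathbf n(S)=(|S\cap\Omega_i|)_{i\in[m]}$. Set $\omega_1(S)=\sum_{s\in S}x_s$ if $\mathbf n(S)=\mathbf 1_I$ for some $I\in\mathcal I_1$. Set $\omega_2(S)=0$ if $\mathbf 1-\mathbf n(S)=\mathbf 1_I$ for some $I\in\mathcal I_2$. Both functions are $-\infty$ otherwise, and both are M$^\natural$-concave by (F1).

Consider a partition $S=S_1\sqcup S_2$ with $\omega_1(S_1)+\omega_2(S_2)$ finite. Each row of $D$ gives one label to each part. If $J$ is the set of single rows given to $S_1$, then the two independent sets are $J\cup D$ and $J\cup O$. Hence $\omega$ is the supremal convolution of $\omega_1$ and $\omega_2$, restricted to $m$-element sets. By (F1), $\omega$ and $S\mapsto\omega(\Omega\setminus S)$ are M-concave. Now apply (F2). □

For the next lemma we make two harmless changes. First, we split labels so that $|\Omega_i|\ge2$. Second, a row with $\{i\}\notin\mathcal I$ does not affect $H$, so we make it a coloop of both matroids and give all its labels the value zero. Then every singleton lies in $\mathcal I$. Put $\Lambda=e^{\theta\Delta}$.

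Fix distinct $a,a'\in\Omega_1$, and write $X_0=a$ and $X_1=a'$. Let $X_2,\dots,X_m$ be the independent random labels of the other rows, under the untilted law. Set

$$B=\{X_0,\dots,X_m\},\qquad F_i=f(B\setminus\{X_i\}).$$

Thus $F_1$ and $F_0$ equal $e^{\theta H}$ with first label $a$ and $a'$, respectively. For $t\ge2$, $F_t$ does not depend on $X_t$. Moreover $1\le F_t\le\Lambda F_1$, because $J=\emptyset$ is feasible in (3) and every feasible $J$ lies in $\mathcal I$.

**Lemma 2** There are functions $u_t=u_t(X_2,\dots,X_t)$, $2\le t\le m$, each with mean zero in its last argument, such that

$$\frac{F_1}{\mathsf EF_1}-\frac{F_0}{\mathsf EF_0}=\sum_{t=2}^mu_tF_t\qquad\text{and}\qquad\mathsf E[u_t^2F_t]\le\frac{\Lambda}{\mathsf EF_1}.$$

*Proof.* Let $\mathsf E_t$ denote expectation given $X_2,\dots,X_t$, with $\mathsf E_1=\mathsf E$. Set $u_0=1/\mathsf EF_0$ and $u_1=-1/\mathsf EF_1$. For $t\ge2$, put

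$$w_t=\mathsf E_tF_t=\mathsf E_{t-1}F_t>0,\qquad u_t=-\frac1{w_t}\sum_{i<t}u_i\,\mathsf E_tF_i.$$

Then $\sum_{i\le t}u_i\mathsf E_tF_i=0$ for all $t\ge1$. At $t=m$, this is the asserted identity. At $t-1$, it shows that $\mathsf E_{t-1}u_t=0$.

For the bound, fix $t\ge2$ and condition on $X_2,\dots,X_{t-1}$. Choose distinct $s,s'\in\Omega_t$ at which $u_t$ takes its maximum $u^+\ge0$ and its minimum $u^-\le0$. Since $\mathsf E_{t-1}[(u^+-u_t)(u_t-u^-)]\ge0$, we have

$$\mathsf E_{t-1}u_t^2\le-u^+u^-.\tag{4}$$

Let $V=\{X_0,\dots,X_{t-1},s,s'\}$, and consider the quadratic form

$$Q(\mathbf z)=\sum_{\{\alpha,\beta\}\subset V}z_\alpha z_\beta\,\mathsf E_{t-1}f\big((V\setminus\{\alpha,\beta\})\cup\{X_{t+1},\dots,X_m\}\big),$$

where the sum is over two-element subsets. A positive multiple of $Q$ is obtained from the second polynomial in Lemma 1 as follows. Differentiate in every label of rows $1,\dots,t$ outside $V$, which forces those labels out of $S$. For each row $j>t$, substitute $z_\alpha=y_j/q_\alpha$ for $\alpha\in\Omega_j$, differentiate $|\Omega_j|-1$ times in $y_j$, and set $y_j=0$. This keeps exactly one label $\alpha$ of row $j$ in $S$, with weight proportional to $q_\alpha$. By (F2), $Q$ has at most one positive eigenvalue.

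Put $\lambda=e^{\theta\max(x_s,x_{s'})}\in[1,\Lambda]$. By (3), for $0\le i<j<t$ we can write

$$f\big((B\setminus\{X_i,X_j,X_t\})\cup\{s,s'\}\big)=\lambda G_{ij},$$

where $G_{ij}$ depends on none of $X_i,X_j,X_t,s,s'$. Let $\Gamma=\sum_{i<j<t}u_iu_j\mathsf E_{t-1}G_{ij}$. The substitution $z_{X_i}=\tau u_i$ for $i<t$ turns $Q$ into

$$w_t(z_s-\tau u^+)(z_{s'}-\tau u^-)+\tau^2(\lambda\Gamma-w_tu^+u^-).$$

The first term already supplies a positive direction, so the coefficient of $\tau^2$ in the second cannot be positive. Therefore $\lambda\Gamma\le w_tu^+u^-\le0$, and (4) gives $w_t\mathsf E_{t-1}u_t^2\le-\Lambda\Gamma$. Taking expectations,

$$\mathsf E[u_t^2F_t]\le-\Lambda\sum_{i<j<t}\mathsf E[u_iu_jG_{ij}].$$

Every term with $j\ge2$ vanishes, because $u_j$ has mean zero in $X_j$ while $u_iG_{ij}$ does not depend on $X_j$. The right side is thus $\Lambda\,\mathsf EG_{01}/(\mathsf EF_0\,\mathsf EF_1)$. Finally, $G_{01}\le F_0$ by (3). □

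**Proof of Theorem 1.** First let the supports be finite. Write $\pi=\pi_\theta$ and $\mathcal E_j=\mathsf E_\pi\mathsf{Var}_j(g)$. Let $\bar\pi$ be the marginal law of the first label, and let $\pi^a$ be the conditional law of the others given that the first is $a$. Put $g_a=g(a,\cdot)$.

Let $g_{a,t}$ be the $\pi^a$-conditional mean of $g_a$ given all labels except $X_t$. Since $g_{a,t}F_t$ does not depend on $X_t$, Lemma 2 gives

$$\pi^a(g_a)-\pi^{a'}(g_a)=\sum_{t\ge2}\mathsf E[(g_a-g_{a,t})u_tF_t].$$

By the Cauchy–Schwarz inequality, Lemma 2, and $F_t\le\Lambda F_1$,

$$\big(\pi^a(g_a)-\pi^{a'}(g_a)\big)^2\le(m-1)\Lambda^2\sum_{t\ge2}\pi^a\big((g_a-g_{a,t})^2\big).\tag{5}$$

One label changes $H$ by at most $\Delta$. Hence the conditional probability of $a$ given the other labels lies in $[q_a/\Lambda,\Lambda q_a]$, and $\bar\pi(a)$ is at most $\Lambda^2$ times any such conditional probability. It follows that

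$$\sum_{a,a'}\bar\pi(a)\bar\pi(a')\,\pi^{a'}\big((g_a-g_{a'})^2\big)\le2\Lambda^2\mathcal E_1.\tag{6}$$

By (5) and (6), the variance of the conditional mean of $g$ given the first label is

$$\frac12\sum_{a,a'}\bar\pi(a)\bar\pi(a')\big(\pi^a(g_a)-\pi^{a'}(g_{a'})\big)^2\le(m-1)\Lambda^2\sum_{t\ge2}\mathcal E_t+2\Lambda^2\mathcal E_1\le2m\Lambda^2\sum_j\mathcal E_j.$$

Conditioning on rows $1,\dots,i-1$ gives an instance of the same form, in which those rows have constant values. Apply the last bound to this instance, with row $i$ in the role of row 1, and average over the conditioning. Each of the $m$ increments of the Doob martingale of $g$ then has second moment at most $2m\Lambda^2\sum_j\mathcal E_j$. Summing proves the theorem for finite supports.

In general, approximate each $b_i$ almost surely by finitely valued functions of $b_i$. The function $e^{\theta H}$ is bounded, uniformly continuous, and at least one. Both sides of the inequality therefore converge for bounded continuous $g$. Such functions are dense in $L^2(\pi_\theta)$, where both sides are continuous. □

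The next lemma allows an additional normal term. It applies to each $H_T$ as well as to $H$.

**Lemma 3** Let $Y=H+\zeta$, where $\zeta\sim N(a,s^2)$ is independent of $H$ and $s\ge0$. Let $C(\theta)=e^{-\theta v}\mathsf Ee^{\theta Y}$, and let $\mathsf P_\theta$ be the law tilted by $e^{\theta Y}$. Suppose that $\mathsf P_{\bar\theta}(Y\ge v)\ge1/2$, which holds in particular if $C(\bar\theta)\ge2$. Then some $\theta\in[0,\bar\theta]$ satisfies the following.

(i) If $s=0$, then $C(\theta)\le12m^3e^{4\theta\Delta}\,\mathsf P(Y\ge v)$.

(ii) For every positive $\rho\in[\mathsf P(Y\ge v),1]$, we have $C(\theta)\le50\big(m^3+\log(1/\rho)\big)e^{4\theta\Delta}\rho$.

*Proof.* Every event $A\subseteq\{Y<v\}$ satisfies

$$\mathsf P_\theta(A)\le\mathsf P(A)/C(\theta).\tag{7}$$

This shows that $C(\bar\theta)\ge2$ is sufficient. If $\mathsf P(Y\ge v)\ge1/2$, take $\theta=0$. Otherwise, by continuity, choose $\theta\in(0,\bar\theta]$ with $\mathsf P_\theta(Y\ge v)=1/2$. Define

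$$\phi(y)=\min\{1,\theta(y-v-\Delta)^+\},\qquad\beta=\mathsf P_\theta(v\le Y\le v+2\Delta+1/\theta).$$

Under $\mathsf P_\theta$, the variable $\phi(Y)$ equals zero with probability at least $1/2$ and equals one with probability at least $1/2-\beta$. Its variance is therefore at least $1/4-\beta/2$.

Under $\mathsf P_\theta$, $\zeta$ is $N(a+\theta s^2,s^2)$ and remains independent of the data in $H$. So the variance is at most the sum of the expected conditional variances in $\zeta$ and in those data. The Gaussian Poincaré inequality bounds the first by $\theta^2s^2\beta$. Resampling one $b_j$ can change $\phi(Y)$ only if $Y$ lies in the interval defining $\beta$, so the expectation of $\mathsf{Var}_j\phi(Y)$ is at most $\beta/2$. Theorem 1 then bounds the second by $m^3\Lambda^2\beta$. Hence

$$1/\beta\le2+4\theta^2s^2+4m^3\Lambda^2.$$

Undoing the tilt on the same interval gives $\mathsf P(Y\ge v)\ge C(\theta)\beta/(e\Lambda^2)$. Therefore

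$$C(\theta)\le e\,(2+4\theta^2s^2+4m^3)\,\Lambda^4\,\mathsf P(Y\ge v).\tag{8}$$

Since $m\ge2$, this proves (i).

For (ii), assume $s>0$. The event $A=\{Y<v,\ \zeta\ge a+\theta s^2-s\}$ has $\mathsf P_\theta(A)\ge1/2-\overline\Phi(1)>1/3$. By (7), $C(\theta)\le3\overline\Phi(\theta s-1)$. If $\theta s-1\ge\sqrt{2\log(1/\rho)}$, then $C(\theta)\le3\rho$. Otherwise $\theta^2s^2\le2+4\log(1/\rho)$, and (8) gives (ii). □

**Proof of Theorem 2.** The first inequality is Markov's. If $\pi_{\bar\theta}(H\ge v-4\Delta)\ge1/2$ for some $\bar\theta$, apply Lemma 3(i) with $\zeta=0$ at the threshold $v-4\Delta$, and divide by $e^{4\theta\Delta}$. Otherwise, (7) gives $M(\theta)\le2e^{\theta(v-4\Delta)}$ for all $\theta$, and the infimum is zero. □

**Proof of Theorem 3.** Let $\pi_l$ be the tilted law at level $l$, with normalizing constant $M_l=M_T(l\theta/\nu)$ and $L^2$ norm $\|\cdot\|_l$. Let $\varrho_l=d\pi_l/d\pi_{l-1}$, and let $K_l$ be the kernel of the $R$ Gibbs steps at that level. It is reversible, and by Theorem 1 its norm on mean-zero functions is at most $1/(5\nu)$.

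Let $(W_l,\mathbf z_l)$ be the weight and state after level $l$. By induction, every bounded $g$ satisfies

$$\mathsf E[W_lg(\mathbf z_l)]=M_l\,\pi_l(g),\qquad\mathsf E[W_l^2g(\mathbf z_l)]=M_l^2\,\pi_l(\psi_lg),$$

where $\psi_0=1$ and $\psi_l=K_l(\varrho_l\psi_{l-1})$. The first identity and the normal likelihood ratio in step 3 give both means.

The function $\log\varrho_l$ ranges over an interval of length at most $\theta m\Delta/\nu\le\nu^{-1/2}$, and its $\pi_{l-1}$-mean is nonpositive. Thus $\varrho_l\le e$, and Hoeffding's lemma gives $\pi_{l-1}(\varrho_l^4)\le e^{2/\nu}$. Consequently,

$$\|\psi_l\|_l\le\pi_{l-1}(\varrho_l^2\psi_{l-1})+\frac{\|\varrho_l\psi_{l-1}\|_l}{5\nu}\le\Big(e^{1/\nu}+\frac{e^{3/2}}{5\nu}\Big)\|\psi_{l-1}\|_{l-1}\le e^{2/\nu}\|\psi_{l-1}\|_{l-1}.$$

Hence $\mathsf EW^2\le e^2M_T(\theta)^2$. The last bound follows because $h_T\ge v$ on $\Theta_T$. □

Call stage $k$ of Algorithm 2 *good* if $\min_{0\le\theta\le\bar\theta}C_T(\theta)\le100m^{7k}p(v)$ for all $T\in\mathcal T$.

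**Lemma 4** If stage $k^*$ is good, then Algorithm 2 estimates $p(v)$ at cost $\varepsilon^{-2}m^{O(k^*)}$.

*Proof.* Consider stage $k$. By Theorem 3 and Chebyshev's inequality, all pilot estimates are within a factor of two of their means, except with probability $2^{-k}/8$. Since $0\le H_T\le m\Delta$, we have $M_T(\theta')\le M_T(\theta)\le eM_T(\theta')$ in step 3. A successful pilot therefore gives

$$C_T(\theta_T)\le U_T\le4e\min_{0\le\theta\le\bar\theta}C_T(\theta).\tag{9}$$

The variance of $\sum_TZ_T(\theta_T)$ is then at most $e^2U^2$. Thus $|\hat p-p(v)|\le\varepsilon U/(4D_k)$, except with probability $2^{-k}/8$. With probability at least $3/4$, no exception occurs at any stage.

On that event, stopping implies $|\hat p-p(v)|\le\varepsilon\hat p/2$. Hence $\hat p\le2p(v)$, and the error is at most $\varepsilon p(v)$. At a good stage, (9) gives $U\le D_kp(v)$, so $\hat p\ge3U/(4D_k)$ and the algorithm stops. Finally, $e^{\bar\theta\Delta}=m^k$, and $T\in\mathcal I$ can be tested by checking whether $h(\mathbf 1_T)=|T|$. Stage $k$ therefore costs $\varepsilon^{-2}m^{O(k)}$. □

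**Proof of Theorem 4.** Write $p=p(v)\le1/2$ and $L=\log(1/p)$, and define $z\ge0$ by $\overline\Phi(z)=p$. Then $z\le\sqrt{2L}$, so $z(z+1)\le4L$.

Ehrhard's (1983) inequality states that, for a Gaussian measure $\mathsf P$, convex sets $A,A'$, and $\lambda\in[0,1]$,

$$\Phi^{-1}\big(\mathsf P(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\mathsf P(A))+(1-\lambda)\Phi^{-1}(\mathsf P(A')).$$

Take $A=\{h<v\}$ and $A'=\{h\le v_0\}$. Convexity of $h$ gives $p(v-u)\le\overline\Phi\big(z-zu/(v-v_0)\big)$ for $0\le u<v-v_0$. The normal hazard rate is at most $z+1$ on $[0,z]$, so

$$p(v-u)\le p\,\exp\big(4Lu/(v-v_0)\big).\tag{10}$$

This also holds for $u\ge v-v_0$, where the right side exceeds one.

Let $k=\lceil\sqrt{8L/(\eta\log m)}\rceil$. At this stage, $\bar\theta=k^2\log m/v\ge8L/(v-v_0)$ and $L\le m^{3k}$. Fix $T\in\mathcal T$ and put $Y=h_T=H_T+\mathbf b(T)$, so that $Y\le h$.

If $\mathsf P_{\bar\theta}(Y\ge v)\ge1/2$, then Lemma 3(ii) with $\rho=p$ gives some $\theta\le\bar\theta$ with

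$$C_T(\theta)\le50(m^3+L)m^{4k}p\le100m^{7k}p.$$

Otherwise, (10) gives

$$C_T(\bar\theta)\le2\,\mathsf E\big[e^{\bar\theta(Y-v)};Y<v\big]\le2\,\mathsf E\min\{1,e^{\bar\theta(h-v)}\}=2\int_0^\infty\bar\theta e^{-\bar\theta u}p(v-u)\,du\le4p.$$

So stage $k$ is good, and Lemma 4 applies. □

**Proof of Theorem 5.** (a) We have $C_\emptyset(\bar\theta)\ge e^{\bar\theta(v'-v)}p(v')$. This is at least two once $k\log m\ge\Delta\log(2/p(v'))/(v'-v)$. The first such stage is good by Lemma 3(i), and Lemma 4 gives the cost.

(b) Rescale so that $\sigma=1$, and set

$$\theta_0=2\kappa^2\big(v/r+\kappa\sqrt{\log m}+1\big),\qquad\Delta=24\theta_0+2\sqrt{\log(48m^4/\varepsilon)}.$$

Let $\tilde p=\mathsf P(H\ge v)\le p(v)$ and $C(\theta)=e^{-\theta v}M(\theta)$. Since $\mu_i+\theta_0\sigma_i^2\le\Delta$ and $\theta_0\ge2$,

$$\mathsf Ee^{\theta_0\min(b_i,\Delta)}\ge\tfrac12e^{\theta_0\mu_i+\theta_0^2\sigma_i^2/2}\ge\tfrac12e^{\theta_0(v/r+1)}\ge2e^{\theta_0v/r}.$$

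Multiplying over a member of $\mathcal I$ of size $r$ gives $C(\theta_0)\ge2$. By Lemma 3(i), some $\theta\le\theta_0$ satisfies $C(\theta)\le12m^3e^{4\theta_0\Delta}\tilde p$.

We next bound the truncation error. Since $\theta\le\Delta$ and $\mu_i\le\theta_0$,

$$\mathsf E[e^{\theta b_i};b_i>\Delta]\le e^{(\theta-\Delta)\Delta}\,\mathsf Ee^{\Delta b_i}\le\tau:=e^{2\theta_0\Delta-\Delta^2/2}.$$

The choice of $\Delta$ gives $e^{4\theta_0\Delta}\tau\le e^{-\Delta^2/4}\le\varepsilon/(48m^4)$. On the event that $J$ is exactly the set of entries above $\Delta$, the value $h(\mathbf b)$ is at most $\mathbf b(J)$ plus the value of $H$ with those entries set to zero. By independence, this event contributes at most $\tau^{|J|}M(\theta)$ to $\mathsf Ee^{\theta h}$. Summing over $J\ne\emptyset$,

$$p(v)-\tilde p\le C(\theta)\big((1+\tau)^m-1\big)\le2m\tau\,C(\theta)\le\varepsilon\tilde p/2.$$

It therefore suffices to run Algorithm 2 on $\mathbf b\wedge\Delta$ in the bounded mode, with accuracy $\varepsilon/2$. Stage $\lceil\theta_0\Delta/\log m\rceil$ is good, and $\theta_0\Delta\le25\theta_0^2+\log(48m^4/\varepsilon)$. A union bound over $\mathcal I$ gives

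$$p(v)\le(m+1)^r\exp\Big(-\tfrac r2\big((v/r-\kappa\sqrt{\log m})^+\big)^2\Big).$$

Thus $\theta_0^2=O\big(\log m+r^{-1}\log(1/p(v))\big)$, and Lemma 4 gives the cost. □

**Proof of Theorem 6.** We use Theorem 1.6 of Chen and Liu (2026). Let $f_1,f_2$ be nonnegative functions on the subsets of $\Omega$ with log-concave generating polynomials. Suppose we are given evaluation oracles, a set in each support, and a bound $\mathcal R$ on the ratio of any two nonzero values of either function. Then $\sum_Sf_1(S)f_2(\Omega\setminus S)$ has a randomized approximation with relative error $\xi$ in time polynomial in $|\Omega|$, $\log\mathcal R$, and $1/\xi$.

Take $f_1(S)=f(S)\prod_{s\in S}q_s$, and let $f_2$ indicate the complements of transversals, which are the bases of a partition matroid. Both polynomials are log-concave, by Lemma 1 and (F2). Formula (3) is evaluated by weighted matroid intersection, and the sum equals $M(\theta)$. So $M(\theta)$ can be approximated in time polynomial in $N$, $\theta\Delta$, $\log(1/q)$, and $1/\xi$. Fixing labels gives an instance of the same form. Sampling the rows one at a time therefore produces $\pi_\theta$ within total variation distance $\xi$, also in polynomial time (Jerrum et al. 1986). The same holds for every $H_T$.

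Let $k=\lceil4/\delta\rceil$, $\Delta=v/k$, and $\mathcal T=\{T\in\mathcal I:|T|\le k\}$. The derivation of (2) did not use normality. Split each term of (2) further according to the values $\mathbf a$ of $\mathbf b_T=(b_i)_{i\in T}$. This gives $K\le(N+1)^k$ strata.

For one stratum, put $t=v-\mathbf a(T)$ and $C(\theta)=\mathsf P(\mathbf b_T=\mathbf a)e^{-\theta t}M_T(\theta)$. One solve at the largest atoms decides whether $\mathsf P(H_T\ge t)=0$, in which case we discard the stratum. Otherwise this probability is at least $q^m$. Then $\bar\theta=\log(2/q^m)/(4\Delta)$ satisfies $e^{-\bar\theta(t-4\Delta)}M_T(\bar\theta)\ge2$. Lemma 3(i) at the threshold $t-4\Delta$ gives

$$\min_{0\le\theta\le\bar\theta}C(\theta)\le12m^3\,\mathsf P(\mathbf b_T=\mathbf a,\ h_T\ge v-4\Delta)\le12m^3p((1-\delta)v).$$

The grid search leading to (9), run with the above approximation of $M_T$, finds $\theta\le\bar\theta$ and a number $U'$ with $C(\theta)\le U'\le131m^3p((1-\delta)v)$.

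The probability of the stratum is $C(\theta)$ times the tilted expectation of $e^{-\theta(H_T-t)}\mathbf 1_{\Theta_T}$ with $\mathbf b_T=\mathbf a$. This integrand lies in $[0,1]$. We can therefore estimate the probability within $\xi U'$, where $\xi=\varepsilon/(262m^3K)$. Add $\xi U'$ to each estimate and sum over the strata. The result lies between $p(v)$ and $p(v)+\varepsilon p((1-\delta)v)$. Taking medians of repeated runs makes all estimates succeed together with probability at least $3/4$. Since $\bar\theta\Delta\le m\log(2/q)$, the total work is as stated. □

**Proof of Theorem 7.** (a) We use the classical gadget for three-dimensional matching. Take a formula with $n$ clauses and $\ell\le3n$ literal occurrences. For a variable with $j$ occurrences, form a cycle with $2j$ edges, marked alternately true and false. The rows of $\mathbf A$ are these edges and the occurrences, so $m=3\ell$. The columns have the following supports:

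- the two edges at each cycle vertex;
- the occurrences in each clause;
- the pairs $\{o,e_o\}$, where $e_o$ is an edge of the cycle of the variable in occurrence $o$, is private to $o$, and is marked with the value that falsifies $o$.

The even vertices together with the clauses, the odd vertices, and the pairs form the three families.

Put $n'=\ell+n\le4n$. Every $\mathbf y\in P$ satisfies $\mathbf y\le\mathbf 1$ and $\mathbf 1^\top\mathbf y\le n'$. A satisfying assignment gives a 0–1 point of $P$ with $n'$ ones. Conversely, a 0–1 point with $n'-u$ ones leaves at most $u$ cycles and clauses below capacity. The full cycles define truth values, and any completion violates at most $du$ clauses. In the far-from-satisfiable case, therefore, $u\ge\gamma'n'$ with $\gamma'=\gamma/(4d)$. For any $\mathbf y\in P$, the indicator of $S=\{i:y_i>1/2\}$ lies in $P$, so in that case

$$\|\mathbf y\|^2\le\tfrac12\mathbf 1^\top\mathbf y+\tfrac12|S|\le(1-\gamma'/2)n'.$$

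In both cases $\mathsf Eh\le\sqrt{mn'}\le2n'$, so $v_0\le4n'$. Set $v=\lambda n'$ with a constant $\lambda\ge8$. In the satisfiable case,

$$p(v)\ge\overline\Phi(\lambda\sqrt{n'})=\exp\big(-\lambda^2n'/2-O(\log n')\big).$$

In the other case, Gaussian concentration for Lipschitz functions gives

$$p(v)\le\exp\big(-(\lambda-2)^2n'/(2-\gamma')\big).$$

For large enough $\lambda$, these bounds differ by an exponential factor. Run the supposed algorithm for time $m^{O(1)}e^{\delta\lambda^2n'}$, and accept if it returns at least $\overline\Phi(\lambda\sqrt{n'})/2$. For small enough $\delta$, this contradicts Gap-ETH.

(b) We hide one basis in a paving matroid, as in Doron-Arad et al. (2024). Write $s(S)=\sum_{i\in S}i\le m^2$. Choose $s_0$ so that the family $\mathcal F$ of $(m/2)$-element sets with $s(S)=s_0$ has at least $\binom m{m/2}/m^2$ members. No two members differ by a single exchange. Removing any subfamily of $\mathcal F$ from the sets of size at most $m/2$ therefore leaves a matroid. We let $\mathcal I_1=\mathcal I_2$ be obtained by removing either all of $\mathcal F$, or all of it except one set $S^*$.

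Set $\lambda=2m^{3/2}$, $\sigma_i^2=i$, $\mu_i=\lambda(1-i)$, and $v=\lambda(m/2+s_0)$. Then $\mathsf Eh\le m^{3/2}$, so $v\ge2v_0$ for $m\ge4$. For nonempty $S$, we have $\mathsf P(\mathbf b(S)\ge v)=\overline\Phi(z_S)$, where

$$z_S=\lambda\,\frac{m/2-|S|+s_0+s(S)}{\sqrt{s(S)}}.$$

On $\mathcal F$, this equals $z_0=2\lambda\sqrt{s_0}$. Every other nonempty set of size at most $m/2$ has $z_S^2\ge z_0^2+\lambda^2/m^2=z_0^2+4m$. Since $e^{z^2/2}\overline\Phi(z)$ is decreasing, $p(v)\le2^me^{-2m}\overline\Phi(z_0)$ without $S^*$. With $S^*$, we have $p(v)\ge\overline\Phi(z_0)$. Every $(m/2)$-element set has $z_S^2=O(m^5)$, so $\log(1/p(v))=O(m^5)$ in both cases.

An estimate with relative error $1/2$ distinguishes the two cases. The greedy algorithm solves (1) with $m$ independence queries, and the two matroids give the same answers unless $S^*$ is queried. For uniformly random $S^*$, this happens within $K$ solves with probability at most $mK/|\mathcal F|$. Success probability $3/4$ in both cases thus requires $K\ge|\mathcal F|/(2m)$. □
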